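# When Does Service Request Duplication Help? Distribution-Free Load Thresholds for Latency and Reliability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sending each request to two servers masks slow responses, but it doubles the load if the slower copy is not canceled. In 2013, Vulimiri *et al.* studied this tradeoff for Poisson requests sent at random to $N$ identical first-come-first-served servers. They conjectured that duplication lowers mean latency at every load below 25%, whatever the service-time distribution, and that deterministic service is the worst case. For service times of finite variance, we prove the first statement for $N\ge18$, and the second for $N\ge60$ when the copies have independent service times. The proofs treat the exact finite system, whose queues are dependent. As $N\to\infty$, the worst-case threshold tends to $27.19\ldots\%$, the root of a cubic. We also prove a reliability guarantee. If $N\ge4$ and the load is at most $\frac14(1-1/\sqrt{N-2})^2$, duplication does not increase the outage probability at any deadline. This requires only a finite mean and allows arbitrary dependence between the copies. The constant $1/4$ is optimal. The reliability guarantee and the 25% guarantee extend to heterogeneous servers that share a small enough fraction of their traffic.

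**Index Terms**—Service request duplication, service-level latency, service-level reliability, parallel queues, threshold load

## 1 Introduction

Vehicular applications need answers that are both fast on average and rarely late. Li *et al.* [1] pursue these two goals by sending each request to several server vehicles and using the first result. The slower copies run to completion, partly because cancellation would need extra signaling. Li *et al.* note that the copies can congest the system, and they guard against this with a cost budget. In their model, however, a server's latency distribution does not respond to the traffic it receives. This leaves open the question behind the whole approach: *once the congestion is counted, when does duplication improve latency and reliability?*

Vulimiri *et al.* [2] posed this question for mean latency. They defined the *threshold load* as the largest load below which duplication always helps. They conjectured that it is at least 25% for every service-time distribution, and that deterministic service minimizes it [2, Section 1 and Conjecture 1]. Their simulated value for deterministic service was 25.82%. We know of no earlier proof of either statement. A guarantee of this kind is useful because load is easy to measure, while latency tails are hard to learn.

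There are three challenges. First, the minimum of two latencies depends on their entire distributions. Second, two servers receive some of the same requests, so their queues are dependent. With heavy tails, this dependence can dominate the rare events that determine reliability. Third, identifying an exact worst case leaves no room for a fixed approximation error, because a distribution can be arbitrarily close to deterministic.

For the first challenge, we use the representation of a workload as a geometric sum. For the second, we derive a differential inequality that bounds two dependent queues by a single queue with a smaller load. For the third, we express the effect of dependence by an exact identity and bound its variation with the service-time distribution.

Our contributions, for Poisson arrivals and first-come-first-served (FCFS) servers, are as follows.

- We give an explicit load below which duplication is at least as reliable as no duplication at every deadline (Theorem 1). Servers may be heterogeneous, and the copies may have dependent, heavy-tailed service times of finite mean.
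- For finite variance, we prove that the threshold load of $N$ identical servers is at least 25% when $N\ge18$ and exceeds 25.82% when $N\ge28$ (Theorem 2).
- For independent service times of finite variance and $N\ge60$, we prove that deterministic service is exactly the worst case (Theorem 3).
- We show that the best distribution-free load for the reliability guarantee lies between $1/4-O(\log N/N)$ and $1/4-\Omega(1/N)$ (Theorem 4).

Section 2 reviews related work. Sections 3 and 4 give the model and the problem. Section 5 proves the main results, Section 6 evaluates the thresholds, and Section 7 concludes.

## 2 Related Work

Earlier work falls into three groups.

**Duplication in Vehicular Edge Computing.** Chen and Xu [3], Sun *et al.* [4], and Li *et al.* [1] use bandit algorithms to learn which vehicles should receive copies. We study the complementary question of whether sending the copies helps the system at all.

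**Redundancy in Queues.** Shah *et al.* [5], Joshi *et al.* [6], and Raaijmakers and Borst [7] analyze redundancy with cancellation, where the answer depends on the shape of the service-time distribution. Jinan *et al.* [8] study copies that servers discard after a timeout, assuming asymptotic independence. The closest work is [2]. Treating the queues as independent, it obtains the threshold $1/3$ for exponential service. It supports the general conjecture by simulation and by two approximations of the latency distribution. Our theorems use none of these approximations.

**Queues With Simultaneous Arrivals.** Baccelli *et al.* [9] and Rizk *et al.* [10] bound fork-join systems, in which a request waits for its last task. Positive association, used in [9], gives a lower bound on the probability that both queues are long. Duplication needs an upper bound. Badila *et al.* [11] obtain joint workload transforms for ordered service times and relate the general case to a boundary-value problem. We instead compare the queues with a single queue. Our starting tools are classical: the Pollaczek–Khinchine formula [12], level crossings [13], Hoeffding's projection argument [14], covariance identities for Poisson processes [15], and Lindeberg's replacement method.

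## 3 System Model

There are $N$ FCFS servers with unlimited buffers. For each pair $\{i,j\}$, requests that can use this pair arrive as an independent Poisson stream of rate $\lambda_{ij}\ge0$.

A request carries service times $(S_i,S_j)$ and nonnegative delays $(R_i,R_j)$ incurred outside the queues, such as result returning latencies. These vectors are i.i.d. within a stream, but their four entries may be arbitrarily dependent. The distribution $G_i$ of $S_i$ depends only on the server and has a finite positive mean.

The *uniform model* has equal rates $\lambda_{ij}$, a common distribution $G$, and $R_i=0$. With independent $S_i$ and $S_j$, it is the model of [2]. We write $D$ for deterministic service of length one.

### 3.1 Service-Level Latency

We compare two systems in steady state, from the viewpoint of a request of stream $\{1,2\}$. Put $K_i=S_i+R_i$.

*With duplication*, every request joins both of its queues at once, and no copy is canceled. The latency is

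$$L=\min(W_1+K_1,\;W_2+K_2),$$

where the stationary workloads $(W_1,W_2)$ are independent of $(K_1,K_2)$.

*Without duplication*, every request chooses one of its two servers by a fair coin. We denote its latency by $L^0$.

### 3.2 Duplication Cost

The load of server $i$ without duplication is $\rho_i=\frac12\sum_j\lambda_{ij}\,\mathbb E S_i$. Duplication raises it to $r_i=2\rho_i$, and we assume $0<r_i<1$. For $i=1,2$, the *overlap*

$$q_i=\lambda_{12}\Big/\sum_j\lambda_{ij}$$

is the fraction of the traffic of server $i$ that it shares with its partner. In the uniform model, $q_i=q=1/(N-1)$.

For a given service distribution, let $W[s]$ be the stationary M/G/1 workload at load $s<1$. The Pollaczek–Khinchine formula [12] states that

$$W[s]\overset{d}{=}X_1+\dots+X_H,\qquad \Pr(H\ge n)=s^n. \tag{1}$$

All these variables are independent, and each $X_j$ is a copy of a variable $X$ with density $\Pr(S>x)/\mathbb ES$. Thus $W[s]$ is stochastically increasing in $s$, and

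$$\mathbb EW[s]=\frac{\beta s}{2(1-s)},\qquad \beta=\frac{\mathbb ES^2}{\mathbb ES}. \tag{2}$$

### 3.3 Service-Level Reliability

As in [1], reliability is measured by the outage probability $\Pr(L>x)$ at deadline $x$. Without duplication,

$$\Pr(L^0>x)=\frac12\sum_{i=1}^2\Pr(W_i[\rho_i]+K_i>x). \tag{3}$$

## 4 Problem Formulation and Analysis

We seek conditions, independent of the service distributions, for two properties:

$$\text{P1}:\ \Pr(L>x)\le\Pr(L^0>x)\ \text{ for all }x,\qquad\qquad \text{P2}:\ \mathbb EL<\mathbb EL^0.$$

P1 is a joint guarantee. It orders the means, all quantiles, and all moments of the exceeded value $(L-x)^+$. Whenever we discuss P2, we assume that $\mathbb ES_i^2$ and $\mathbb ER_i$ are finite, since otherwise $\mathbb EL^0=\infty$.

In the uniform model, the threshold load is the supremum of all $\rho'\in[0,1/2]$ such that P2 holds for $0<\rho<\rho'$. For independent copies we denote it by $\rho^*(G,N)$. Conjecture 1 of [2] asserts that $\rho^*(G,N)\ge\rho^*(D,N)$.

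### 4.1 Problem Transformation

We first reduce two different servers to two identical ones. Give server $i$ a *twin*. The twin receives the jobs of stream $\{1,2\}$ with the same service times as server $i$, together with an independent copy of the server's other traffic. Let $M_i$ be the smaller of the two stationary workloads.

**Lemma 1.** *With $M_i$ independent of $K_i$,*

$$\Pr(L>x)\le\prod_{i=1}^2\Pr(M_i+K_i>x)^{1/2}.$$

**Proof.** Let $p_i(y)$ be the conditional probability of $W_i>y$ given the past of stream $\{1,2\}$. Given this past, $W_1$ and $W_2$ are independent, and so are each server and its twin. Hence

$$\Pr(M_i>y)=\mathbb E\,p_i(y)^2,\qquad \Pr(L>x)=\mathbb E\,p_1(x-K_1)p_2(x-K_2).$$

Apply the Cauchy–Schwarz inequality. □

### 4.2 Independent-Server Solution

Independent queues can be handled with classical facts. They provide the reference point for the finite system.

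**Lemma 2.** *Let $W^1,\dots,W^k$ be independent copies of $W[r]$, and let $A_k(r)$ be their expected minimum when the service distribution is $D$. Then:*

*(a) $\Pr(\min_jW^j>y)\le\Pr(W[r^k]>y)$ for all $y$.*

*(b) $\mathbb E\min_jW^j\le\beta A_k(r)$.*

*(c) $A_2(r)=\dfrac{r^2(4-r)}{12(1-r)}$.*

**Proof.** (a) Let $\tau=\min\{n\ge0:X_1+\dots+X_n>y\}$. By (1), $\Pr(W[s]>y)=\mathbb Es^\tau$. Jensen's inequality gives $(\mathbb Er^\tau)^k\le\mathbb Er^{k\tau}$.

(b) Write $X_j=U_j\hat S_j$, where $U_j$ is uniform on $(0,1)$ and $\hat S_j$ is an independent size-biased service time, of mean $\beta$. Given $H$ and the $U_j$, the sum in (1) has mean $\beta(U_1+\dots+U_H)$. This is $\beta$ times the workload for $D$. Since the minimum is concave, conditional Jensen proves (b).

(c) Let $\Delta=W^1-W^2$ and $h(x)=\sum_{j\ge1}j(x-j)^+$, so that

$$h(x+1)-2h(x)+h(x-1)=x^+.$$

The process $\Delta$ jumps by $+1$ and by $-1$, each at rate $r$. While positive, it falls at unit speed if $W^2=0$ and is otherwise constant between jumps. Stationarity of $\mathbb Eh(\Delta)$ gives

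$$r\,\mathbb E\Delta^+=(1-r)\sum_{j\ge1}j\Pr(W>j)=\frac{1-r}{2}\,\mathbb E[Q(Q-1)],$$

where $Q=\lceil W\rceil$ is the number of jobs at a server. The standard M/D/1 moment formulas are

$$\mathbb E[Q(Q-1)]=r^2\,\mathbb E(W+1)^2,\qquad \mathbb EW^2=2(\mathbb EW)^2+\frac{r}{3(1-r)}.$$

They give $\mathbb E\Delta^+=\frac r2\big(1+\frac r3+\frac{r^2}{2(1-r)}\big)$. Now use $A_2(r)=\mathbb EW-\mathbb E\Delta^+$. □

This settles the many-server limit for any number of copies.

**Corollary 1.** *In the uniform model, send each request to $k\ge2$ distinct random servers. Fix $\rho<1/k$ and any joint law of the $k$ service times with marginals $G$, and let $N\to\infty$. In the limit, P1 holds if $\rho\le k^{-k/(k-1)}$, and it fails for $D$ at every larger load. If P2 holds in the limit for $D$, it does so for every $G$ of finite variance.*

**Proof.** Put $r=k\rho$. Fix $k$ servers and delete the requests that visit two or more of them. The remaining workloads are independent and no larger than before, and their loads tend to $r$. By (1) and (2), the deletion changes outage probabilities, and means when the variance is finite, by $o(1)$.

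By Hölder's inequality and Lemma 2(a), the limiting outage probability is at most $\Pr(W[r^k]+S>x)$. For $D$ and $x=1$, it equals $r^k$, while $\Pr(L^0>1)=\rho$. The condition $r^k\le\rho$ is the stated one.

By Lemma 2(b), $\lim\mathbb EL\le\mathbb ES+\beta A_k(r)$, with equality for $D$. Compare this with $\mathbb EL^0=\mathbb ES+\beta\rho/(2(1-\rho))$. □

For $k=2$, equating $A_2(2\rho)$ with $\rho/(2(1-\rho))$ gives

$$4\rho^3-12\rho^2+14\rho-3=0.$$

The only real root is $\rho_\infty=0.2719\ldots$.

## 5 Duplication Rule Design and Analysis

The rule is to duplicate when the loads are below a threshold determined by the overlaps. For reliability, the threshold is

$$\rho_{\rm rel}(q)=\frac14\left(1-\sqrt{\frac q{1-q}}\right)^2,\qquad q<\frac12 .$$

For mean latency with overlap at most $1/n$, where $n\ge3$ is an integer, it is $\rho_n=r/2$, where $r\in(0,1)$ solves

$$\Big(1-\frac1n\Big)r(4-r)+\frac6n=\frac{6(1-r)}{2-r}. \tag{4}$$

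The left side increases, the right side decreases, and they cross exactly once.

### 5.1 Service-Level Reliability Guarantee

Define

$$\theta(r,q)=(1-q)r+\sqrt{qr\,(1-(1-q)r)}.$$

This number lies in $[r,1)$ and solves $qt^2+(1-q)(t-r)^2=qr$.

**Theorem 1.** *In the model of Section 3, put $\theta_i=\theta(2\rho_i,q_i)$. For every deadline $x$,*

$$\Pr(L>x)\le\prod_{i=1}^2\Pr\big(W_i[\theta_i^2]+K_i>x\big)^{1/2}. \tag{5}$$

*Consequently, P1 holds if $q_i<1/2$ and $\rho_i\le\rho_{\rm rel}(q_i)$ for $i=1,2$. In the uniform model with $N\ge4$, this condition is $\rho\le\frac14(1-1/\sqrt{N-2})^2$.*

**Proof.** Fix one server, drop its index, and rescale time so that $\mathbb ES=1$. Let $W,W'$ be the workloads of the server and its twin, so that $M=\min(W,W')$. Put

$$V(y)=\Pr(M>y),\quad v=\sqrt V,\quad \bar V(y)=\mathbb EV(y-X),\quad \bar v(y)=\mathbb Ev(y-X).$$

All four functions are positive and tend to zero at infinity. Also, $V=1$ on the negative axis.

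For a bounded nonincreasing $\varphi$ that tends to zero, Fubini's theorem gives

$$\mathbb E\varphi(y-X)=\int_y^\infty\mathbb E[\varphi(z-S)-\varphi(z)]\,dz. \tag{6}$$

Let $\eta(y)=\mathbb E(v(y-S)-v(y))^2$. By (6), almost everywhere,

$$-\bar v'(y)=\mathbb E[v(y-S)-v(y)],\qquad -\bar V'=\eta-2v\bar v'. \tag{7}$$

While positive, $M$ falls at unit speed between arrivals. In steady state, its density at a level $y>0$ therefore equals its rate of jumps across $y$. Thus $V$ is absolutely continuous on $[0,\infty)$, and

$$-V'(y)=rq\,\mathbb E[V(y-S)-V(y)]+2r(1-q)\big[\Pr(W+S>y,\,W'>y)-V(y)\big].$$

The first term counts shared jobs and the second counts private jobs. With $p$ as in Lemma 1,

$$\Pr(W>y-s,\,W'>y)=\mathbb E\,p(y-s)p(y)\le v(y-s)v(y).$$

Hence $-V'\le-rq\bar V'-2r(1-q)v\bar v'$. Using (7), we write this inequality in two ways:

$$-V'\le-r\bar V'-r(1-q)\eta,\qquad -(v-r\bar v)'\le\frac{rq\,\eta}{2v}. \tag{8}$$

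Put $u=(v-r\bar v)^+$. Since $u\le v$, the second inequality gives $-(u^2)'\le rq\eta$. Multiply this by $1-q$ and add $q$ times the first inequality. The terms in $\eta$ cancel, and integration from $y$ to infinity yields

$$qV(y)+(1-q)u(y)^2\le qr\,\bar V(y),\qquad y\ge0 .$$

By Jensen's inequality, $\bar v\le\bar V^{1/2}$. So $t=(V/\bar V)^{1/2}$ satisfies

$$qt^2+(1-q)\big((t-r)^+\big)^2\le qr. \tag{9}$$

The left side increases in $t$, so $t\le\theta$. We have proved that

$$V(y)\le\theta^2\,\mathbb EV(y-X),\qquad y\ge0. \tag{10}$$

By (1), the function $F(y)=\Pr(W[\theta^2]>y)$ satisfies (10) with equality, and $F=V$ on the negative axis. Therefore $\sup(V-F)^+\le\theta^2\sup(V-F)^+$, which forces $V\le F$. Lemma 1 now gives (5).

Finally, let $r=2\rho$. The inequality $\theta^2\le\rho$ holds exactly when the left side of (9) at $t=\sqrt\rho$ is at least $qr$. This reads $(1-q)((1-2\sqrt\rho)^+)^2\ge q$, that is, $\rho\le\rho_{\rm rel}(q)$. P1 follows from (3), (5), and the arithmetic–geometric mean inequality. □

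Bound (5) has no additive error, so it applies at arbitrarily small outage probabilities. It says that duplication acts as a reduction of the load to $\theta^2$ or less. As the overlap vanishes, $\theta^2$ tends to $4\rho^2$.

### 5.2 Service-Level Latency Guarantee

**Theorem 2.** *Suppose that $\mathbb ES_i^2$ and $\mathbb ER_i$ are finite, and let $n\ge3$ be an integer. If $q_i\le1/n$ and $\rho_i<\rho_n$ for $i=1,2$, then P2 holds.*

*In the uniform model, with any dependence between the copies, the threshold load is therefore at least $1/4$ for $N\ge18$, greater than $0.2582$ for $N\ge28$, and at least $\rho_\infty-O(1/N)$ uniformly in $G$.*

**Proof.** Fix one server and a level $y$. Split the server's input into $n$ i.i.d. Poisson streams, the first of which contains the shared traffic.

Let $I=\mathbf 1\{W>y\}$, and let $I_j$ be the conditional expectation of $I-\mathbb EI$ given the arrival and service times of stream $j$. The $I_j$ are orthogonal and identically distributed, and $\mathbb E[(I-\mathbb EI)I_j]=\mathbb EI_j^2$. Bessel's inequality gives $n\,\mathbb EI_1^2\le\operatorname{Var}I$.

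The variable $p(y)-\mathbb EI$ is a conditional expectation of $I_1$. Hence

$$\Pr(M>y)=\mathbb E\,p(y)^2\le\Big(1-\frac1n\Big)\Pr(W>y)^2+\frac1n\Pr(W>y).$$

Integrating and applying Lemma 2(b) and (c), we obtain

$$\mathbb EM\le\frac{\beta r}{12(1-r)}\left[\Big(1-\frac1n\Big)r(4-r)+\frac6n\right]<\frac{\beta r}{2(2-r)}=\mathbb EW[\rho].$$

The strict inequality follows from (4) and $\rho<\rho_n$. By Lemma 1 and (3),

$$\mathbb EL\le\frac12\sum_i(\mathbb EM_i+\mathbb EK_i)<\mathbb EL^0.$$

In the uniform model, take $n=N-1$. For $n=17$, both sides of (4) equal 2 at $r=1/2$. For $n=27$ and $r=0.5164$, the left side is below 1.955 and the right side is above it. The root increases with $n$. It tends to the simple root $2\rho_\infty$ at rate $O(1/n)$. □

### 5.3 The Worst-Case Service Distribution

**Theorem 3.** *Consider the uniform model with $N\ge60$ and independent service times of mean one and finite variance $\sigma^2$. Let $L_G$ and $L_D$ be the latencies with duplication under $G$ and $D$. For every $\rho\le0.272$,*

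$$\mathbb EL_G-1\le(1+\sigma^2)(\mathbb EL_D-1). \tag{11}$$

*Consequently, $\rho^*(G,N)\ge\rho^*(D,N)$. Moreover, $\rho_{N-1}\le\rho^*(D,N)\le\rho_\infty$.*

We now work with the actual servers 1 and 2. Shared requests arrive at rate $rq$ and bring independent service times. Private requests arrive at rate $r(1-q)$ at each server.

Let $Z_i(t)$ be the work arriving at server $i$ during $(0,t]$, minus $t$, and let $J_i(t)=\sup_{s\le t}(-Z_i(s))$. The workload started from $w$ is $Z_i(t)+\max(w,J_i(t))$. The mean time for $J_i$ to reach $w$ is $w/(1-r)$.

For a function $f$ that vanishes on the negative axis, define

$$f_{i,t}(x)=f(x-Z_i(t))\,\mathbf 1\{x-Z_i(t)\ge J_i(t)\}.$$

As time passes, the graph of $f$ slides left at unit speed and is cut off at the origin. Each arriving job shifts it right by the job's service time. Define the symmetric bilinear form

$$\mathcal B_G(f,h)=\int_0^\infty\mathbb E\int_0^\infty f_{1,t}(x)\,h_{2,t}(x)\,dx\,dt .$$

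Finally, let $g_G(y)=\Pr(W\le y<W+S)$, where $W=W[r]$ is independent of $S$. This is the density of $W+X$.

**Lemma 3.** *For every $q\in[0,1]$ and $x\ge0$, with $g=g_G$,*

$$\Pr(W_1>x,\,W_2>x)=\Pr(W>x)^2+rq\int_0^\infty\mathbb E[g_{1,t}(x)g_{2,t}(x)]\,dt. \tag{12}$$

**Proof.** Let $P^q_t$ be the transition semigroup of the workload pair. Its generator differs from that of $P_t^0$ by the bounded operator

$$\Gamma\varphi(w)=rq\,\mathbb E\big[\varphi(w_1+S_1,w_2+S_2)-\varphi(w_1+S_1,w_2)-\varphi(w_1,w_2+S_2)+\varphi(w)\big].$$

Duhamel's formula gives, for bounded measurable $\varphi$,

$$P_T^q\varphi=P_T^0\varphi+\int_0^TP^0_{T-t}\,\Gamma P_t^q\varphi\,dt.$$

Take $\varphi=\mathbf 1\{w_1>x,w_2>x\}$. Integrate against the law of two independent copies of $W$, which is invariant for $P^0$.

Given the input in $(0,t]$, the mixed difference in $\Gamma P^q_t\varphi$ is a product of two factors. With $y_i=x-Z_i(t)$, factor $i$ is

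$$\mathbf 1\{w_i\le y_i<w_i+S_i\}\,\mathbf 1\{y_i\ge J_i(t)\}.$$

Its average over $w_i$ and $S_i$ is $g_{i,t}(x)$.

Now let $T\to\infty$. The left side converges to $\Pr(W_1>x,W_2>x)$, because the initial workload is forgotten once $J_i$ exceeds it. □

Thus dependence adds exactly $rq\,\mathcal B_G(g_G,g_G)$ to the mean of the smaller workload. We compare this term with its value for $D$, measuring the distance between the two distributions by

$$m=\mathbb E(S-1)^+=\tfrac12\mathbb E|S-1|.$$

**Lemma 4.** *If $r\le0.544$ and $q\le1/59$, then*

$$\mathcal B_G(g_G,g_G)\le\mathcal B_D(g_D,g_D)+\frac{4.5\,m}{(1-r)^2}.$$

**Proof.** *Step 1: a bound on the form.* For $h\ge0$, put

$$h^*(y)=\operatorname*{ess\,sup}_{z\ge y}h(z),\qquad \|h\|_*=\int_0^\infty h^*(y)\,dy.$$

Then $\|h_{i,t}\|_\infty=h^*(J_i(t))$. The expected occupation measure of $J_i$ is $dy/(1-r)$. Therefore, for every integrable $f$,

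$$\mathbb E\int_0^\infty\|h_{i,t}\|_\infty\,dt=\frac{\|h\|_*}{1-r},\qquad \mathcal B_G(f,h)\le\frac{\|f^+\|_1\,\|h\|_*}{1-r}. \tag{13}$$

*Step 2: the two densities.* By (1), $g_D(y)=(1-r)\mathbf 1\{y<1\}+r\int_{y-1}^yg_D$ for $y\ge0$. Hence $g_D(y)=(1-r)e^{ry}$ on $[0,1)$, and

$$g_D(1)=(1-r)(e^r-1)<1-r.$$

On $[1,\infty)$, the function is continuous, with right derivative $r(g_D(y)-g_D(y-1))$. This derivative stays negative. Indeed, as long as $g_D$ has decreased on $[1,y]$, the value $g_D(y)$ is smaller than all its values on $[0,y)$.

So $g_D$ is unimodal and bounded by one. Moreover,

$$\nu:=\|g_D\|_*=1+r(1-r)\int_0^1ye^{ry}\,dy\le1+\frac14\Big(\frac12+\frac{e^r-1}{3}\Big)<1.2 .$$

As in Lemma 2(b), $g_G$ is a mixture of densities of sums $\sum_{j\le n}U_jb_j$, where $n=H+1$ has mean $1/(1-r)$. Each such density is symmetric and unimodal about $\frac12\sum b_j$, with height at most $1/\max b_j$. Its norm $\|\cdot\|_*$ is therefore at most $(n+1)/2$. By convexity of the norm,

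$$\|g_G\|_*\le\frac{2-r}{2(1-r)}<1.6 .$$

The total variation distance between $X$ and a uniform variable on $(0,1)$ is $\int_1^\infty\Pr(S>x)\,dx=m$. Coupling the $H+1$ summands separately gives $\|(g_G-g_D)^+\|_1\le m/(1-r)$. By symmetry and (13),

$$\mathcal B_G(g_G,g_G)-\mathcal B_G(g_D,g_D)=\mathcal B_G(g_G-g_D,\;g_G+g_D)\le\frac{2.8\,m}{(1-r)^2}. \tag{14}$$

*Step 3: replacing the service times.* Let $f_i(t)$ be the function obtained from $g_D$ at server $i$ by time $t$, when all jobs have length one. It is unimodal. Put

$$\gamma_i(t)=\|f_i(t)\|_\infty\le1,\qquad \nu_i(t)=\|f_i(t)\|_*.$$

Let $T_n$ be the $n$th epoch at which either server has an arrival. Let $\mathcal B^{(n)}$ be the value of the form at $(g_D,g_D)$ when jobs arriving up to $T_n$ have length one and later jobs have distribution $G$. Then $\mathcal B^{(0)}=\mathcal B_G(g_D,g_D)$.

By (13) and the strong Markov property, times after $T_n$ contribute at most

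$$\frac{\mathbb E\nu_2(T_n)}{1-r}=\mathbb E\int_{T_n}^\infty\gamma_2(t)\,dt$$

to $\mathcal B^{(n)}$. This tends to zero, so $\mathcal B^{(n)}\to\mathcal B_D(g_D,g_D)$.

Write $\mathsf Gf=\mathbb Ef(\cdot-S)$ and $\mathsf Df=f(\cdot-1)$. Condition on the arrivals up to $T_n$, and evaluate $f_1,f_2$ just before $T_n$. If that arrival is private to server 1, the conditional contribution to $\mathcal B^{(n-1)}-\mathcal B^{(n)}$ is

$$\mathcal B_G((\mathsf G-\mathsf D)f_1,\,f_2).$$

The case of server 2 is symmetric. If the arrival is shared, independence of the two service times gives the contribution

$$\mathcal B_G((\mathsf G-\mathsf D)f_1,\,\mathsf Gf_2)+\mathcal B_G(\mathsf Df_1,\,(\mathsf G-\mathsf D)f_2).$$

The superlevel sets of $f_i$ are intervals, so $\|(f_i(\cdot-s)-f_i(\cdot-1))^+\|_1\le|s-1|\gamma_i$. Also, a right shift by $s$ adds $s\gamma_i$ to $\|f_i\|_*$. Hence

$$\|((\mathsf G-\mathsf D)f_i)^+\|_1\le2m\gamma_i,\qquad \|\mathsf Gf_i\|_*,\ \|\mathsf Df_i\|_*\le\nu_i+\gamma_i .$$

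Apply (13) and sum over the arrival epochs, using their Poisson rates:

$$\mathcal B_G(g_D,g_D)-\mathcal B_D(g_D,g_D)\le\frac{2mr}{1-r}\int_0^\infty\mathbb E[\gamma_1\nu_2+\gamma_2\nu_1+2q\gamma_1\gamma_2]\,dt. \tag{15}$$

*Step 4: the remaining integral.* Between arrivals, $\nu_i$ decreases at rate $\gamma_i$. At an arrival to server $i$, it increases by $\gamma_i$. Therefore

$$\frac d{dt}\mathbb E[\nu_1\nu_2]=-(1-r)\,\mathbb E[\gamma_1\nu_2+\gamma_2\nu_1]+rq\,\mathbb E[\gamma_1\gamma_2].$$

The product $\nu_1\nu_2$ is nonnegative and starts at $\nu^2$. By (13), $\int_0^\infty\mathbb E[\gamma_1\gamma_2]\,dt\le\nu/(1-r)$. Integrating the last display shows that the right side of (15) is at most

$$\frac{2mr}{(1-r)^2}\left(\nu^2+q\nu\,\frac{2-r}{1-r}\right)\le\frac{1.088\,(1.44+0.066)\,m}{(1-r)^2}\le\frac{1.7\,m}{(1-r)^2}.$$

Adding (14) proves the lemma. □

**Proof of Theorem 3.** Given the workloads, the mean of $\min(W_1+S_1,W_2+S_2)$ is at most $\min(W_1,W_2)+1$. If both servers are idle, it equals $1-\frac12\mathbb E|S_1-S_2|$, which is at most $1-m$ by Jensen's inequality.

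By (12) at $x=0$, both servers are busy with probability at least $r^2$. They are therefore both idle with probability at least $(1-r)^2$. Integrating (12) over $x$ and using Lemmas 2(b) and 4, we get

$$\begin{aligned}
\mathbb EL_G-1&\le(1+\sigma^2)A_2(r)+rq\,\mathcal B_G(g_G,g_G)-(1-r)^2m\\
&\le(1+\sigma^2)\big[A_2(r)+rq\,\mathcal B_D(g_D,g_D)\big]+m\left[\frac{4.5\,rq}{(1-r)^2}-(1-r)^2\right].
\end{aligned}$$

The first bracket equals $\mathbb EL_D-1$. The second is negative, because

$$4.5\,rq\le\frac{4.5\times0.544}{59}<0.042<0.456^4\le(1-r)^4 .$$

This proves (11).

Since $\mathbb EL_D-1\ge A_2(r)$, P2 fails for $D$ at $\rho_\infty$. Hence $\rho^*(D,N)\le\rho_\infty<0.272$. For every $\rho<\rho^*(D,N)$, (11) and (2) give

$$\mathbb EL_G-1<(1+\sigma^2)\frac{\rho}{2(1-\rho)}=\mathbb EL^0_G-1 .$$

Thus $\rho^*(G,N)\ge\rho^*(D,N)$. The lower bound $\rho_{N-1}$ comes from Theorem 2. □

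The proof shows why nearly deterministic distributions cannot be worse than $D$. Variability may increase the cost of dependence by $O(m/N)$. It also saves at least $m$ on average whenever a request finds both servers idle.

### 5.4 Sharpness of the Reliability Guarantee

Some restriction on the overlap is necessary. Take the uniform model with $N\le3$, so that $q\ge1/2$, and deterministic service. The shared jobs alone give both servers a common workload distributed as $W[2\rho q]$, and $2\rho q\ge\rho$. Duplication then improves no outage probability, and $\rho^*(D,N)=0$.

For large $N$, we locate the best possible guarantee up to a logarithm in the correction term.

**Theorem 4.** *In the uniform model with $N\ge4$, let $\bar\rho_N$ be the largest load below which P1 holds for every service distribution of finite mean and every dependence between the copies. For an absolute constant $C$,*

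$$\frac14-\frac{C\ln N}{N}\le\bar\rho_N\le\frac14-\frac1{8(N-1)} .$$

**Proof.** *Upper bound.* Take $G=D$ and $x=0$ in (12). For $t<1$, there is no arrival in $(0,t]$ with probability at least $e^{-2rt}$. On that event, $g_{i,t}(0)=(1-r)e^{rt}$. Hence

$$\Pr(L>1)\ge r^2+rq(1-r)^2.$$

This exceeds $\Pr(L^0>1)=r/2$ whenever $r>1/2-q/4$.

*Lower bound.* Return to the proof of Theorem 1. Fix $y_0\ge0$, and put

$$c=\bar v(y_0),\qquad \zeta(y)=\mathbb E\big((v(y-S)-c)^+\big)^2.$$

For $y\ge y_0$ we have $v(y)\le c$. For $0\le a\le c$ and $b\ge a$, the inequality $(b-a)^2\le2c(b-a)+((b-c)^+)^2$ holds. Together with (6) and (7), this gives

$$\eta\le-2c\bar v'+\zeta,\qquad \int_{y_0}^\infty\zeta=\mathbb E\big((v(y_0-X)-c)^+\big)^2\le\bar V(y_0)-c^2 .$$

Define

$$z(y)=\Big(rq\int_y^\infty\zeta\Big)^{1/2},\qquad \psi(y)=qc+qc\ln\Big(1+\frac{r\bar v(y)}{qc}\Big)+z(y).$$

Wherever $v-r\bar v>\psi$, we have $v\ge qc+r\bar v$ and $v\ge z$. At almost every such point, (8) gives

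$$-(v-r\bar v)'\le\frac{-rqc\,\bar v'}{qc+r\bar v}-z'=-\psi'.$$

So $v-r\bar v-\psi$ is nondecreasing wherever it is positive. Its limit at infinity is $-qc<0$, so it is never positive.

Evaluate this at $y_0$ and apply the Cauchy–Schwarz inequality to the pair $\big(c,(\bar V(y_0)-c^2)^{1/2}\big)$. The result is

$$V(y_0)\le\kappa\,\bar V(y_0),\qquad \kappa=\big(r+q+q\ln(1+r/q)\big)^2+rq .$$

This is (10) with $\kappa$ in place of $\theta^2$. Hence P1 holds whenever $\kappa\le r/2$.

Uniformly for $r\in[1/4,1/2]$, we have $\kappa=r^2+O(\ln N/N)$. The condition therefore holds in this range once $1/2-r$ exceeds a constant multiple of $\ln N/N$. Theorem 1 covers $r\le1/4$ when $N\ge14$. Smaller $N$ are covered by increasing $C$. □

### 5.5 Limitations of Our Analysis

We have not proved that deterministic service is the exact worst case for $4\le N\le59$. In that range, Theorem 2 gives only the lower bound $\rho_{N-1}$. The two bounds in Theorem 4 differ by a logarithm in the correction term. For more than two copies, we treat only the limit $N\to\infty$.

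The model assumes Poisson arrivals, FCFS service, a fixed server population, and no client-side cost for the second copy. The baseline is random routing, as in [2], rather than a dispatcher that observes the queues.

## 6 Evaluation

Table 1 evaluates the proved guarantees in the uniform model. The entries come from the formulas of Section 5 and are rounded down.

**Table 1. Loads below which the guarantees hold**

| Servers $N$ | 4 | 6 | 11 | 18 | 28 | 60 | 102 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| Every deadline (Theorem 1) | 2.1% | 6.2% | 11.1% | 14.0% | 16.1% | 18.8% | 20.2% | 25% |
| Mean latency (Theorem 2) | 11.8% | 18.9% | 23.3% | 25% | 25.8% | 26.5% | 26.8% | 27.19% |

Both limiting thresholds are attained by deterministic service. The simulated value of 25.82% in [2] lies below our guarantee for $N\ge28$, so it presumably reflects a smaller system or simulation error.

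The results also separate latency from reliability. In a large system with deterministic service, any fixed load strictly between $1/4$ and $\rho_\infty$ lets duplication lower the mean latency while raising the outage probability at deadline one.

## 7 Conclusion

We studied request duplication without cancellation for Poisson arrivals and FCFS servers, counting both the added load and the dependence between queues. For finite-variance service, we proved the 25% conjecture of Vulimiri *et al.* for $N\ge18$. We proved their worst-case conjecture for independent copies and $N\ge60$. We also showed that, below an explicit load tending to the optimal value $1/4$, duplication is at least as reliable at every deadline. These guarantees depend only on loads and overlaps, so a system can check them without learning a latency distribution. The exact worst case for $4\le N\le59$, and finite-system thresholds for more than two copies, remain open.
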